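\documentclass[reqno]{amsart}
\usepackage{amssymb}
\providecommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\hfs}{\hfill\ensuremath{\square}}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Price of Sparsity in Packetized Predictive Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much performance is lost when the packets of a packetized predictive controller are required to be sparse. The plant is a reachable LTI model with a scalar input and unstable eigenvalues $|\lambda_1|\geq\dots\geq|\lambda_m|>1$. Packets have length $N$ and at most $s$ nonzero entries, and fewer than $N$ consecutive packets are lost. For almost every plant, and for every plant whose unstable eigenvalues are positive, we prove that the best worst-case gain from the initial state to the $\ell^2$ norm of the state is
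$|\lambda_{s+1}\lambda_{2s+1}\lambda_{3s+1}\cdots|^N$,
up to a factor polynomial in $N$. The lower bound applies to all controllers. The upper bound is attained by a memoryless controller and holds for all reachable plants, but an example shows that exceptional plants can do better. For unstable plants of the same two classes with no eigenvalue on the unit circle, we also give a lower bound on the radius of practical stability under bounded disturbances. It is sharp, up to a polynomial factor, when exactly every $N$th packet arrives.
\end{abstract}

\section{Introduction}
In packetized predictive control (PPC), each transmission carries plant inputs for the next $N$ instants, so that a buffer at the actuator can bridge a burst of dropouts; see, e.g., \cite{QueNes11}. Longer bursts call for longer packets. Nagahara and Quevedo \cite{NagQue11} proposed to keep long packets cheap by making them sparse. They computed the packets from an $\ell^1/\ell^2$ cost function and studied practical stability under bounded dropouts. In a simulation they also observed that performance deteriorates as the packets become sparser. This leaves open whether a better design could avoid the loss.

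\par In this paper we show that the loss is unavoidable, and we determine its size. Let $\lambda_1,\dots,\lambda_m$ be the plant eigenvalues outside the unit circle, in order of decreasing modulus. If packets have at most $s$ nonzero entries, then the relevant quantity is the product of every $s$th one of them:
\begin{equation}
 \Lambda_s\eq\prod_{j\geq1,\ js<m}|\lambda_{js+1}|.
 \label{eq:Lambda}
\end{equation}
For almost every plant, the optimal worst-case transient is $\Lambda_s^N$, up to a factor polynomial in $N$ (Theorem~\ref{thm:main}). The same is true whenever the unstable eigenvalues are positive, or $m\leq\max\{3,2s\}$. For plants with algebraic entries we obtain the same exponential rate under an explicit nonresonance condition. For \emph{every} reachable plant, the optimal transient is exponential in $N$ if $s<m$, and at most polynomial if $s\geq m$.

\par The formula can be read as follows. The $s$ inputs of the first packet cancel the $s$ fastest modes. During the ensuing burst, the next mode grows by $|\lambda_{s+1}|^N$. The inputs which cancel it are of that size, and they excite all slower modes. The fastest mode left over then grows by a further factor $|\lambda_{2s+1}|^N$, and so on. The main task is to prove that no choice of positions and values avoids this cascade, even one which depends on the state and uses infinitely many inputs.

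\par Let us relate this to earlier work. The results of \cite{NagQue11} were extended to an $\ell^0$ formulation with asymptotic stability in \cite{NagQueOst14}, and to disturbed plants in \cite{BarNagOst21}. These papers give upper bounds for particular controllers, without prescribing the number of nonzero entries. The difficulty of working with a prescribed number is pointed out in \cite[Remark 2]{NagQueOst14}. Other ways of shortening the packets are studied in \cite{MinPez26}. The theory of $s$-sparse control surveyed in \cite{Bal26} limits the number of input channels active at one instant, which is no restriction for a scalar input. We know of no published lower bound on the performance of PPC in terms of packet sparsity.

\par The product of \emph{all} unstable eigenvalues is familiar from Bode's integral \cite{SunHar88}. It suggests the case $s=1$ of our results if the nonzero inputs are forced to be equally spaced. That roots of unity cause exceptions is familiar from pathological sampling \cite{KalHoNar63} and from the eigenvalue cycles of Park and Sahai \cite{ParSah11}, who remove them by perturbing the sampling instants. We use a related perturbation in Lemma~\ref{lem:V}. In our problem, however, roots of unity can lower the exponential rate and never raise it.

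Section~\ref{sec:ppc} describes the control loop. In Section~\ref{sec:design} we design packets which attain the upper bound, and in Section~\ref{sec:analysis} we prove the lower bounds. Disturbances are treated in Section~\ref{sec:practical}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
The set of nonnegative integers is $\N_0$. The Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|_0$ counts nonzero entries. For sequences, $\|x\|_{\ell^2}^2\eq\sum_{k\geq0}\|x(k)\|_2^2$ and $\|u\|_\infty\eq\sup_k|u(k)|$. Empty products equal $1$. ``Almost every'' refers to Lebesgue measure. The letters $c,C,\kappa$ denote positive constants which may change from line to line. They may depend on the plant and on $s$, but never on $N$, the controller or the time instants involved.

\section{Packetized Predictive Control with Sparse Packets}
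\label{sec:ppc}
As in \cite{NagQue11}, the plant is
\begin{equation}
 x(k+1)=Ax(k)+Bu(k),\quad x(k)\in\R^n,\quad u(k)\in\R,\quad k\in\N_0,
 \label{eq:plant}
\end{equation}
with $(A,B)$ reachable. We list the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ with multiplicity, by decreasing modulus and with conjugate pairs adjacent. Exactly $m$ of them have modulus greater than $1$, and we call these unstable.

At each instant $k$ the controller sends a packet $U(k)=[U_0(k),\dots,U_{N-1}(k)]^\top$. Packets arrive at the instants $k_0<k_1<\cdots$, and each arrival overwrites the buffer. Thus
\[
 u(k)=U_{k-k_i}(k_i),\quad k_i\leq k<k_{i+1}.
\]

\begin{ass}[Bounded bursts]
\label{ass:drop}
We have $k_0=0$ and $k_{i+1}-k_i\leq N$ for all $i$.\hfs
\end{ass}

A \emph{controller} is any rule which computes $U(k)$ from $k$, the states $x(0),\dots,x(k)$ and the past dropouts. It is \emph{$s$-sparse}, where $s\geq1$, if $\|U(k)\|_0\leq s$ always. Following \cite{NagQue11}, we measure performance by the $\ell^2$ norm of the state, and define
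\[
 \Gamma_s(N)\eq\inf_{s\text{-sparse controllers}}\ \sup_{\{k_i\},\ x(0)\neq0}\ \frac{\|x\|_{\ell^2}}{\|x(0)\|_2},
\]
where $\{k_i\}$ ranges over the sequences allowed by Assumption~\ref{ass:drop}. Note that $\Gamma_s(N)\geq1$.

\par We will work with the fast modes in reversed time. Let $d$ be either $m$ or the number of eigenvalues of modulus at least $1$, and suppose $d\geq1$. There is a surjective linear map $\Pi:\R^n\to\R^d$ with $\Pi A=A_u\Pi$, where $A_u$ has eigenvalues $\lambda_1,\dots,\lambda_d$. Put
\[
 \xi\eq\Pi x,\quad F\eq A_u^{-1},\quad b\eq F\Pi B,\quad z_l\eq1/\lambda_l.
\]
Then $(F,b)$ is reachable, $0<|z_1|\leq\dots\leq|z_d|\leq1$, and
\begin{equation}
 F^k\xi(k)=\xi(0)+\sum_{t<k}u(t)F^tb.
 \label{eq:reverse}
\end{equation}
In particular, for a finitely supported input,
\begin{equation}
 \sum_t u(t)F^tb=-\xi(0)\quad\Longrightarrow\quad \xi(k)=-\sum_{t\geq k}u(t)F^{t-k}b\ \text{ for all }k.
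 \label{eq:deadbeat}
\end{equation}
Finally, for $0\leq t_1\leq\dots\leq t_d$ and $t_0\eq0$, define
\begin{equation}
 G(t)\eq\prod_{l=1}^d|\lambda_l|^{t_l-t_{l-1}}
 =|\lambda_d|^{t_d}\prod_{l=1}^{d-1}\left|\frac{\lambda_l}{\lambda_{l+1}}\right|^{t_l}.
 \label{eq:G}
\end{equation}
The second form shows that $G$ is nondecreasing in each $t_l$. The first shows that
\begin{equation}
 G(\tau)=\Lambda_s^L\quad\text{if }\ \tau_l=\lfloor(l-1)/s\rfloor L,\quad l=1,\dots,d.
 \label{eq:GL}
\end{equation}

\section{Sparse Control Packet Design}
\label{sec:design}
In this section $d$ is the number of eigenvalues of modulus at least $1$. Let $\mathcal U$ be the set of input sequences with at most $s$ nonzero values in any $N$ consecutive instants. We use the value function
\begin{equation}
 V(x_0)\eq\inf\left\{\|x\|_{\ell^2}^2:\ x\text{ solves \eqref{eq:plant}},\ x(0)=x_0,\ u\in\mathcal U\right\}.
 \label{eq:V}
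\end{equation}
To estimate it, fix an orthonormal basis $q_1,\dots,q_d$ of $\C^d$ in which $F$ is lower triangular with diagonal $z_1,\dots,z_d$. The first $l$ coordinates of $F^ty$ are governed by the leading $l\times l$ block, whose spectral radius is $|z_l|$. Hence
\begin{equation}
 |q_l^*F^ty|\leq C(1+t)^d|z_l|^t\|y\|_2,\quad t\in\N_0,\quad y\in\C^d.
 \label{eq:rows}
\end{equation}
This estimate and the next two lemmas hold for both choices of $d$.

\begin{lem}[Determinant bound]
\label{lem:det}
For integers $0\leq t_1\leq\dots\leq t_d$ and vectors $y_l\in\C^d$,
\[
 \left|\det[F^{t_1}y_1,\dots,F^{t_d}y_d]\right|\leq C\prod_{l=1}^d(1+t_l)^d|z_l|^{t_l}\|y_l\|_2.
\]
\end{lem}
{\bf Proof.}
Expand the determinant in the basis $\{q_l\}$ and use \eqref{eq:rows}. Both $t_l$ and $\log|z_l|$ are nondecreasing in $l$. The rearrangement inequality therefore gives $\prod_l|z_l|^{t_{\sigma(l)}}\leq\prod_l|z_l|^{t_l}$ for every permutation $\sigma$.\hfs

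\begin{lem}[Size of deadbeat inputs]
\label{lem:cramer}
Let $0\leq\tau_1\leq\dots\leq\tau_d$ be integers, $\|y_l\|_2\leq C$ and $\eta>0$. Suppose that
$|\det[F^{\tau_1}y_1,\dots,F^{\tau_d}y_d]|\geq\eta\prod_l|z_l|^{\tau_l}$.
Then the solution of $\sum_jv_jF^{\tau_j}y_j=y$ satisfies
\[
 |v_j|\leq C\eta^{-1}(1+\tau_d)^{\kappa}G(\tau)\|y\|_2,\quad j=1,\dots,d.
\]
\end{lem}
{\bf Proof.}
We use Cramer's rule. Replacing column $j$ by $y=F^0y$ leaves the exponents $0,\tau_1,\dots,\tau_{j-1},\tau_{j+1},\dots,\tau_d$. By Lemma~\ref{lem:det}, the new determinant has modulus at most
\[
 C(1+\tau_d)^{\kappa}\|y\|_2\prod_{l\leq j}|z_l|^{\tau_{l-1}}\prod_{l>j}|z_l|^{\tau_l}.
\]
Divide by $\eta\prod_l|z_l|^{\tau_l}$ and note that $\prod_{l\leq j}|\lambda_l|^{\tau_l-\tau_{l-1}}\leq G(\tau)$.\hfs

Inputs at prescribed instants may give a small or zero determinant. The next proof shows that delaying each input by fewer than $d$ steps always repairs this.

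\begin{lem}[Bound on $V$]
\label{lem:V}
For every reachable plant, $\sqrt{V(x_0)}\leq CN^\kappa\Lambda_s^N\|x_0\|_2$.
\end{lem}
{\bf Proof.}
If $d=0$, take $u=0$. Otherwise let $L\eq N+d$ and $\tau_l\eq\lfloor(l-1)/s\rfloor L$. By triangularity,
\[
 \left|\det[F^{\tau_1}q_1,\dots,F^{\tau_d}q_d]\right|=\prod_l|z_l|^{\tau_l}.
\]
By reachability, each $q_l$ is a fixed linear combination of $b,Fb,\dots,F^{d-1}b$. Expanding the determinant by multilinearity, we find $e_1,\dots,e_d\in\{0,\dots,d-1\}$ with
\[
 \left|\det[F^{\tau_1+e_1}b,\dots,F^{\tau_d+e_d}b]\right|\geq c\prod_l|z_l|^{\tau_l}.
\]
Apply Lemma~\ref{lem:cramer} with $y_l=F^{e_l}b$ and $y=-\Pi x_0$. In view of \eqref{eq:GL}, this gives a real input, supported on the instants $\tau_l+e_l$, for which \eqref{eq:deadbeat} applies and $\|u\|_\infty\leq CN^\kappa\Lambda_s^N\|x_0\|_2$.

The support lies in the intervals $[jL,jL+d-1]$, with at most $s$ points in each. These intervals are more than $N$ apart, so $u\in\mathcal U$. By \eqref{eq:deadbeat} and \eqref{eq:rows}, $\xi$ vanishes after $O(N)$ steps and is bounded by $CN^\kappa\|u\|_\infty$ before. The remaining modes form an asymptotically stable system driven by at most $d$ nonzero inputs. Their $\ell^2$ norm is at most $C(\|x_0\|_2+\|u\|_\infty)$.\hfs

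The infimum in \eqref{eq:V} is attained. Indeed, since $Bu(k)=x(k+1)-Ax(k)$ and $B\neq0$, a minimizing sequence of inputs is bounded and has a pointwise convergent subsequence. The limit lies in $\mathcal U$, and it is optimal by Fatou's lemma. For each $x$ we select a minimizer and let $U^\star(x)$ consist of its first $N$ entries. The next lemma follows the usual value function argument for PPC; cf.\ \cite{QueNes11,NagQue11}.

\begin{lem}[Closed-loop cost]
\label{lem:closed}
The memoryless controller $U(k)=U^\star(x(k))$ is $s$-sparse. Under Assumption~\ref{ass:drop}, it gives $\|x\|_{\ell^2}^2\leq V(x(0))$.
\end{lem}
{\bf Proof.}
Sparsity follows from the definition of $\mathcal U$. From $k_i$ to $k_{i+1}$ the plant follows the minimizer selected for $x(k_i)$. Every tail of a sequence in $\mathcal U$ is again in $\mathcal U$, and so
\[
 V(x(k_{i+1}))\leq V(x(k_i))-\sum_{k_i\leq k<k_{i+1}}\|x(k)\|_2^2.
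\]
Now sum over $i$.\hfs

\begin{rem}
We do not claim that \eqref{eq:V} is easy to solve. A controller with memory attains the bound of Lemma~\ref{lem:V} more cheaply: it solves the $d\times d$ linear system in that proof once, and always sends the next $N$ values of the resulting input.\hfs
\end{rem}

\section{Performance Analysis of Sparse PPC}
\label{sec:analysis}
We now turn to lower bounds. In the lemmas of this section we suppose $m\geq1$, and $\xi,F,b,G$ refer to the $m$ unstable modes.

For a list $y=(y_1,\dots,y_p)$ of nonzero complex numbers and integers $0\leq t_1<\dots<t_p$, put
\[
 D_t(y)\eq\det[y_l^{t_j}]_{l,j=1}^p,\quad
 S_t(y)\eq\frac{D_t(y)}{D_{(0,\dots,p-1)}(y)},\quad
 \eta_t(y)\eq\frac{|S_t(y)|}{\prod_l|y_l|^{t_l}}.
\]
Here $S_t$ is a Schur polynomial \cite[Chapter I]{Mac95}, so it is also defined when entries coincide. For the empty list, all three quantities equal $1$. For any $p\times p$ matrix $M$ with eigenvalues $y_1,\dots,y_p$ and any vector $a$,
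\begin{equation}
 \det[M^{t_1}a,\dots,M^{t_p}a]=S_t(y)\det[a,Ma,\dots,M^{p-1}a].
 \label{eq:schur}
\end{equation}
This is clear for diagonal $M$, and extends by similarity and continuity.

Our basic estimate concerns arbitrary input sequences. It depends only on when the first $m$ nonzero values occur.

\begin{lem}[Peak bound]
\label{lem:peak}
There are sets $E_\gamma\subset\R^n$, $\gamma>0$, depending only on the plant, with the following properties. In every ball of radius $1$, the complement of $E_\gamma$ has measure at most $C\gamma$. If $x(0)\in E_\gamma$ and the input $u$ keeps $\xi$ bounded, then $u$ is nonzero at $m$ or more instants. If $t_1<\dots<t_m$ are the first $m$ of these, then
\begin{align}
 \|u\|_\infty&\geq c\gamma(1+t_i)^{-\kappa}|\lambda_i|^{t_i},\quad i=1,\dots,m,\label{eq:peak1}\\
 \|u\|_\infty&\geq c\gamma(1+t_m)^{-\kappa}\,\eta_{(t_1,\dots,t_{m-1})}(z_2,\dots,z_m)\,G(t).\label{eq:peak2}
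\end{align}
\end{lem}
{\bf Proof.}
For each $i\leq m$ and each tuple $t=(t_1<\dots<t_i)$ in $\N_0$, choose a linear functional $\varphi_t$ on $\C^m$ of norm $1$ which is a combination of $q_1^*,\dots,q_i^*$ and vanishes on $F^{t_1}b,\dots,F^{t_{i-1}}b$. This is possible because there are only $i-1$ conditions. Define
\[
 E_\gamma\eq\left\{x:\ |\varphi_t(\Pi x)|\geq\gamma(1+t_i)^{-m-1}\text{ for all such }i\text{ and }t\right\}.
\]
The real or the imaginary part of $\varphi_t\circ\Pi$ has norm at least $c$ on $\R^n$. Each condition therefore fails only within a slab of width $C\gamma(1+t_i)^{-m-1}$. At most $m(1+T)^{m-1}$ tuples have last entry $T$. Summing over $T$ gives the measure estimate.

Let $x(0)\in E_\gamma$ and let $\xi$ be bounded. Then $u$ is bounded, since $\Pi B\neq0$. Letting $k\to\infty$ in \eqref{eq:reverse} gives $\xi(0)=-\sum_ku(k)F^kb$. If $u$ has fewer than $m$ nonzero values, complete the list $t_1<\dots<t_m$ with arbitrary later instants. Applying $\varphi_t$ with $t=(t_1,\dots,t_i)$ removes all terms with $k<t_i$, so that
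\begin{equation}
 \gamma(1+t_i)^{-m-1}\leq\|u\|_\infty\sum_{k\geq t_i}|\varphi_t(F^kb)|.
 \label{eq:dual}
\end{equation}
By \eqref{eq:rows} and $|z_i|<1$, the sum is at most $C(1+t_i)^m|z_i|^{t_i}$. This proves \eqref{eq:peak1}. It also rules out fewer than $m$ nonzero values, because $t_m$ could then be taken arbitrarily large.

For \eqref{eq:peak2}, take $i=m$. Write $\eta$ for the factor appearing there, which we may assume to be nonzero. Consider the functional
\[
 \omega(y)\eq\det[F^{t_1}b,\dots,F^{t_{m-1}}b,y],
\]
and let $v$ be a unit eigenvector of $F$ for $z_1$. The pair induced by $(F,b)$ on the quotient $\C^m/\C v$ is reachable and has eigenvalues $z_2,\dots,z_m$. Applying \eqref{eq:schur} to this pair gives
\[
 \|\omega\|\geq|\omega(v)|\geq c\,\eta\prod_{l=1}^m|z_l|^{t_{l-1}},\quad t_0=0.
\]
In particular, $F^{t_1}b,\dots,F^{t_{m-1}}b$ are linearly independent, whence $|\varphi_t|=|\omega|/\|\omega\|$. On the other hand, Lemma~\ref{lem:det} gives
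\[
 \sum_{k\geq t_m}|\omega(F^kb)|\leq C(1+t_m)^\kappa\prod_{l=1}^m|z_l|^{t_l}.
\]
The sum in \eqref{eq:dual} is thus at most $C(1+t_m)^\kappa/(\eta\,G(t))$, as required.\hfs

It remains to bound $\eta$ from below, simultaneously for all instants which a controller might choose. We call a list $y$ \emph{regular} if there are $c,\kappa>0$, depending on $y$, such that
\[
 \eta_t(y)\geq c(1+t_p)^{-\kappa}\quad\text{for all integers }0\leq t_1<\dots<t_p.
\]
Lists of length $0$ or $1$ are regular. To find more, we use an elementary sublevel set estimate of van der Corput type; see \cite{CarChrWri99,Naz94} for related inequalities.

\begin{lem}[Sublevel sets]
\label{lem:sublevel}
Let $g(h)=1+\sum_{j=1}^ra_je^{-\delta_jh}$, where $a_j\in\C$ and $\delta_j\geq1$. For $0<\epsilon\leq1/2$, the set $\{h\in\R:|g(h)|\leq\epsilon^{r+1}\}$ has measure at most $2r(r+1)\epsilon$.
\end{lem}
{\bf Proof.}
Passing to the real part, we may take the $a_j$ to be real. We use induction on $r$. For $r=0$ the set is empty. For $r\geq1$, the function $\tilde g\eq g+g'/\delta_r$ has the same form with $r-1$ exponentials. Hence $\{|\tilde g|\leq\epsilon^r\}$ has measure at most $2(r-1)r\epsilon$. At the points where $|\tilde g|>\epsilon^r$ and $|g|\leq\epsilon^{r+1}$, we have $|g'|\geq\epsilon^r/2$. By Rolle's theorem, $g'$ vanishes identically or has at most $r-1$ zeros. So $\R$ splits into at most $r$ intervals on which $g$ is monotone. In each of them, the points in question have measure at most $2\epsilon^{r+1}/(\epsilon^r/2)=4\epsilon$.\hfs

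\begin{lem}[Regular spectra]
\label{lem:regular}
\leavevmode
\begin{enumerate}
\item[(a)] Every list of positive numbers is regular.
\item[(b)] A list $(y_1,y_2)$ with $|y_1|<|y_2|$ is regular.
\item[(c)] There is a null set $\mathcal Z\subset\R^{n\times n}$ such that, for $A\notin\mathcal Z$, both $(z_1,\dots,z_m)$ and $(z_2,\dots,z_m)$ are regular.
\end{enumerate}
\end{lem}
{\bf Proof.}
The polynomial $S_t$ has nonnegative coefficients and contains the monomial $\prod_ly_l^{t_l-l+1}$ with coefficient $1$ \cite[Sections I.5--I.6]{Mac95}. This gives (a). For (b), note that $|D_t(y)|\geq(1-|y_1/y_2|)|y_1|^{t_1}|y_2|^{t_2}$.

For (c), we first show that a regular list $(y_1,\dots,y_p)$ of distinct numbers stays regular when we append almost any real number $\pm e^h$, or almost any conjugate pair $e^{h\pm\mathrm i\theta}$. When the entries are distinct, regularity can be checked with $D_t$ in place of $S_t$. In the case of a pair, fix $\theta$ with $\inf_{k\geq1}k^2|\sin k\theta|>0$. By the Borel--Cantelli lemma, almost every $\theta$ qualifies.

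Let $D'\eq D_{(t_1,\dots,t_p)}(y_1,\dots,y_p)$, which is nonzero. Expand the enlarged determinant along the new rows and factor out the unique term with the highest power of $e^h$. In the two cases, this gives
\[
 \begin{split}
 |D_t|&=|D'|\,e^{t_{p+1}h}\,|g_t(h)|,\\
 |D_t|&=2\left|\sin\big((t_{p+2}-t_{p+1})\theta\big)\right||D'|\,e^{(t_{p+1}+t_{p+2})h}\,|g_t(h)|,
 \end{split}
\]
where $g_t$ is as in Lemma~\ref{lem:sublevel} with $r=(p+2)^2$, some coefficients being zero. Apply that lemma with $\epsilon_t\eq(2+T)^{-p-3}$, where $T$ is the last entry of $t$. At most $(1+T)^{p+1}$ tuples end in $T$, so $\sum_t\epsilon_t<\infty$. By the Borel--Cantelli lemma, for almost every $h$ we have $|g_t(h)|>\epsilon_t^{r+1}$ for all but finitely many $t$. For almost every $h$ we also have $g_t(h)\neq0$ for all $t$. Hence the enlarged list is regular.

Now fix a pattern of real entries and adjacent conjugate pairs. The regular lists form a Borel set. By induction and Fubini's theorem, almost every list $(y_1,\dots,y_m)$ of this pattern is regular. So is $(y_2,\dots,y_m)$: if $y_2=\bar y_1$, we start the induction from the regular list $(y_2)$.

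Finally, almost every $A$ has simple nonzero eigenvalues. Near such a matrix, the real eigenvalues and one member of each conjugate pair are smooth functions of $A$. Together they form a submersion onto an open subset of $\R^n$, as one sees by perturbing the real Jordan form. Preimages of null sets under a submersion are null. There are only finitely many ways to select and order the eigenvalues, and (c) follows.\hfs

Part (c) says nothing about a given matrix with, say, rational entries. For such matrices we use the following consequence of the Subspace Theorem, due to Evertse \cite[Theorem 2]{Eve84}. Let $K$ be a number field, with absolute values $|\cdot|_v$ normalized to satisfy the product formula. Let $\mathcal P$ be a finite set of places containing the infinite ones, and let $r\geq1$ and $\epsilon>0$. Then there is $c>0$ with the following property. If $X_1,\dots,X_r$ are algebraic integers in $K$ of which no nonempty subsum vanishes, then for every $v\in\mathcal P$,
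\begin{equation}
 |X_1+\dots+X_r|_v\prod_{j=1}^r\prod_{v'\in\mathcal P}|X_j|_{v'}\geq c\,H^{-\epsilon}\max_j|X_j|_v,
 \label{eq:evertse}
\end{equation}
where $H$ is the largest modulus of a conjugate of one of the $X_j$.

We call a list \emph{$s$-nonresonant} if, for $2\leq k\leq2s$, no nonzero complex polynomial with at most $k$ terms vanishes at $k$ entries with different indices. For $s=1$ this means that no ratio $y_l/y_{l'}$ with $l\neq l'$ is a root of unity. The property is preserved by passing to sublists and to reciprocals.

\begin{lem}[Algebraic spectra]
\label{lem:algebraic}
Let $y$ be an $s$-nonresonant list of algebraic numbers with $0<|y_1|\leq\dots\leq|y_p|$. For a sequence of values $N\to\infty$, let $t=t(N)$ be increasing tuples with $t_p=O(N)$ and $t_{j+2s}-t_j\geq N$ whenever $j+2s\leq p$. Then $\eta_t(y)\geq e^{-o(N)}$ along a subsequence.
\end{lem}
{\bf Proof.}
The $y_l$ are distinct, so we may work with $D_t$. Let $K\subset\C$ be the field they generate, and let $a$ be a positive integer such that all $ay_l$ are algebraic integers. Choose $\mathcal P$ so that $a$ and all $y_l$ have absolute value $1$ at every place outside $\mathcal P$. Put $\Log X\eq(\log|X|_v)_{v\in\mathcal P}$. Since no ratio of two entries is a root of unity, Kronecker's theorem shows that the vectors $\Log y_l$ are distinct.

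Pass to a subsequence along which each $t_j/N$ converges. Group together the columns of $D_t$ with the same limit, and denote the limits by $\theta_1<\theta_2<\cdots$. Each group has at most $2s$ columns. Laplace expansion along the groups gives $D_t=\sum_\pi X_\pi$. Here $\pi$ assigns to each row a group, each group receiving as many rows as it has columns, and $X_\pi$ is a signed product of minors of order at most $2s$. By nonresonance, $X_\pi\neq0$.

From each row $l$, take out the lowest power of $y_l$ occurring in group $\pi(l)$. What remains of $X_\pi$ is a nonzero signed sum of at most $p!$ monomials of degree $o(N)$. Its absolute values are at most $e^{o(N)}$ on $\mathcal P$ and at most $1$ elsewhere. By the product formula they are also at least $e^{-o(N)}$ on $\mathcal P$. Therefore
\[
 \Log X_\pi=N\,W(\pi)+o(N),\quad W(\pi)\eq\sum_l\theta_{\pi(l)}\Log y_l,
\]
and the coordinates of each $W(\pi)$ sum to zero.

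Pass to a further subsequence along which the same subsums of $\sum_\pi X_\pi$ vanish. Let $J$ be a nonempty set of assignments with no vanishing subsum. Apply \eqref{eq:evertse} to the algebraic integers $a^{t_1+\dots+t_p}X_\pi$, $\pi\in J$. The double product is $e^{o(N)}$, we have $H\leq e^{O(N)}$, and $\epsilon$ is arbitrary. Together with the triangle inequality, this yields
\begin{equation}
 \log\Big|\sum_{\pi\in J}X_\pi\Big|_v=N\max_{\pi\in J}W_v(\pi)+o(N),\quad v\in\mathcal P.
 \label{eq:nocancel}
\end{equation}

Let $v_0$ be the place given by $K\subset\C$. By perturbing the coordinate $v_0$, choose a linear form $\psi$ such that the numbers $\psi(\Log y_l)$ are distinct, and $\psi(\Log y_l)<\psi(\Log y_{l'})$ whenever $|y_l|<|y_{l'}|$. Let $\pi^\star$ assign the rows, in increasing order of these numbers, to the groups in increasing order. Then
\[
 |X_{\pi^\star}|=e^{o(N)}\prod_l|y_l|^{t_l}.
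\]
In any other assignment two rows can be swapped so as to increase $\psi(W(\pi))$. So $\pi^\star$ is the unique maximizer, and $W(\pi)\neq W(\pi^\star)$ for $\pi\neq\pi^\star$.

Suppose that $\pi^\star$ belongs to a minimal vanishing subsum, with other indices forming the set $J$. Then $\sum_{\pi\in J}X_\pi=-X_{\pi^\star}$, and \eqref{eq:nocancel} gives $W_v(\pi)\leq W_v(\pi^\star)$ for all $v$ and all $\pi\in J$. The coordinates sum to zero on both sides, so $W(\pi)=W(\pi^\star)$, a contradiction. We can thus delete minimal vanishing subsums until none is left, without changing $D_t$ and without deleting $X_{\pi^\star}$. Applying \eqref{eq:nocancel} at $v_0$ to the remaining terms gives $|D_t|\geq e^{-o(N)}|X_{\pi^\star}|$.\hfs

We are ready for the main result. Besides $\Lambda_s$ from \eqref{eq:Lambda}, it involves
\[
 \underline\Lambda_s\eq\max\left(\{1\}\cup\{|\lambda_{js+1}|^j:\ j\geq1,\ js<m\}\right)\leq\Lambda_s.
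\]

\begin{thm}[Price of sparsity]
\label{thm:main}
Let $(A,B)$ be reachable and $s\geq1$.
\begin{enumerate}
\item[(i)] For all $N\geq1$,
\[
 cN^{-\kappa}\underline\Lambda_s^N\leq\Gamma_s(N)\leq CN^\kappa\Lambda_s^N,
\]
and the controller $U^\star$ attains the upper bound.
\item[(ii)] Suppose that $A$ lies outside the null set $\mathcal Z$, or that all unstable eigenvalues are positive, or that $m\leq\max\{3,2s\}$. Then for all $N\geq1$,
\[
 \Gamma_s(N)\geq cN^{-\kappa}\Lambda_s^N.
\]
\item[(iii)] If $A$ has algebraic entries and $(\lambda_1,\dots,\lambda_m)$ is $s$-nonresonant, then
\[
 \lim_{N\to\infty}\Gamma_s(N)^{1/N}=\Lambda_s.
\]
\end{enumerate}
\end{thm}
{\bf Proof.}
The upper bound follows from Lemmas~\ref{lem:V} and~\ref{lem:closed}. If $m\leq s$, the lower bounds reduce to $\Gamma_s(N)\geq1$, so assume $m>s$.

Fix $\gamma$ with $E_\gamma\neq\emptyset$ and fix $x(0)\in E_\gamma$, both independently of $N$. Let $k_i=iN$, and consider any $s$-sparse controller for which the resulting state is bounded. From \eqref{eq:plant},
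\[
 \|x\|_{\ell^2}\geq\sup_k\|x(k)\|_2\geq c\|u\|_\infty.
\]
Each interval $[jN,(j+1)N)$ contains at most $s$ nonzero inputs. The instants in Lemma~\ref{lem:peak} therefore satisfy $t_l\geq\tau_l\eq\lfloor(l-1)/s\rfloor N$. By \eqref{eq:G}, we have $G(t)\geq|\lambda_m|^{t_m-\tau_m}G(\tau)$. Since $1+t_m\leq(1+\tau_m)(1+t_m-\tau_m)$ and $|\lambda_m|>1$, it follows that
\begin{equation}
 (1+t_m)^{-\kappa}G(t)\geq c(1+\tau_m)^{-\kappa}G(\tau).
 \label{eq:mono}
\end{equation}
In the same way, $(1+t_i)^{-\kappa}|\lambda_i|^{t_i}\geq c(1+\tau_i)^{-\kappa}|\lambda_i|^{\tau_i}$. Taking $i=js+1$ in \eqref{eq:peak1} proves (i).

If $(z_2,\dots,z_m)$ is regular, then \eqref{eq:peak2}, \eqref{eq:mono} and \eqref{eq:GL} give the bound in (ii). By Lemma~\ref{lem:regular}, this covers the first two cases, and also $m=3$ with $|\lambda_2|>|\lambda_3|$. What remains is $m\leq2s$, and $m=3$, $s=1$ with $|\lambda_2|=|\lambda_3|$. In both cases $\underline\Lambda_s=\Lambda_s$, so (i) applies.

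Suppose that (iii) fails. By (i), there are $\epsilon>0$ and, for infinitely many $N$, controllers for which the above input satisfies $\|u\|_\infty\leq Ce^{-\epsilon N}\Lambda_s^N$. Then \eqref{eq:peak1} forces $t_m=O(N)$. Any $2s+1$ nonzero inputs meet at least three of the intervals $[jN,(j+1)N)$, so $t_{j+2s}-t_j\geq N$. Hence Lemma~\ref{lem:algebraic} applies to $(z_2,\dots,z_m)$ and $(t_1,\dots,t_{m-1})$. With \eqref{eq:peak2} and \eqref{eq:mono}, it gives $\|u\|_\infty\geq e^{-o(N)}\Lambda_s^N$ along a subsequence, a contradiction.\hfs

\begin{rem}
For $m>s$, the proof shows more than the theorem states. Since $\bigcup_\gamma E_\gamma$ has full measure, the lower bounds in (i) and (ii) hold for the peak $\sup_k\|x(k)\|_2$ from almost every initial state, with $c$ depending on that state. They hold even if the controller knows the dropouts in advance. In particular, they apply to any tuning of the designs in \cite{NagQue11,NagQueOst14} whose packets along that trajectory have at most $s$ nonzero entries.\hfs
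\end{rem}

\begin{rem}
For (i) and (ii), only the first $\lfloor(m-1)/s\rfloor$ bursts need to have maximal length. Suppose that the burst lengths are independent and uniform on $\{1,\dots,N-1\}$, the distribution simulated in \cite{NagQue11}. This event then has probability at least $N^{-m}$. Thus the same bounds hold for the expected cost, with a different $\kappa$.\hfs
\end{rem}

\section{Practical Stability with Disturbances}
\label{sec:practical}
As in \cite{BarNagOst21}, let us now add a disturbance:
\[
 x(k+1)=Ax(k)+Bu(k)+w(k),\quad\|w(k)\|_2\leq1.
\]
The smallest radius of practical stability is
\[
 \Delta_s(N)\eq\inf_{s\text{-sparse controllers}}\ \sup_{\{k_i\},\,x(0),\,w}\ \limsup_{k\to\infty}\|x(k)\|_2.
\]
We write $\Delta_s^\circ(N)$ for the same quantity when only $k_i=iN$ is allowed. This describes, for example, a channel shared in turn by $N$ loops.

\begin{thm}[Radius of practical stability]
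\label{thm:radius}
Let $(A,B)$ be reachable, with $m\geq1$ and no eigenvalue on the unit circle. Suppose that $A\notin\mathcal Z$ or that all unstable eigenvalues are positive. Then for $N\geq s$,
\begin{gather*}
 cN^{-\kappa}\left(|\lambda_1|\Lambda_s\right)^N\leq\Delta_s^\circ(N)\leq CN^\kappa\left(|\lambda_1|\Lambda_s\right)^N,\\
 \Delta_s^\circ(N)\leq\Delta_s(N)\leq CN^\kappa\left(|\lambda_1|^2\Lambda_s\right)^N.
\end{gather*}
\end{thm}
{\bf Proof.}
By Lemma~\ref{lem:regular}, both $(z_1,\dots,z_m)$ and $(z_2,\dots,z_m)$ are regular. The inequality $\Delta_s^\circ(N)\leq\Delta_s(N)$ is clear.

For the lower bound, fix $\gamma$ so small that $E_\gamma$ meets every ball of radius $1$. Fix a controller, let $k_i=iN$, and let $k$ be an arrival instant. We apply $w(k)=w$, followed by zeros. The inputs $u(k),\dots,u(k+N-1)$ are already in the buffer. Hence $\xi(k+N)=A_u^{N-1}\Pi(w+a)$ for some $a\in\R^n$ which does not depend on $w$. Choose $\|w\|_2\leq1$ with $w+a\in E_\gamma$.

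From time $k+N$ on, $\xi$ agrees with the undisturbed trajectory which starts from $w+a$ at time $k+1$, has zero input for $N-1$ steps, and then receives the actual inputs. If $\xi$ is unbounded, we are done. Otherwise Lemma~\ref{lem:peak} applies to that trajectory, with
\[
 t_l\geq\tau_l\eq N-1+\lfloor(l-1)/s\rfloor N,\quad G(\tau)=|\lambda_1|^{N-1}\Lambda_s^N.
\]
By \eqref{eq:peak2} and \eqref{eq:mono}, some input after time $k+N-1$, and hence some state, has size at least $cN^{-\kappa}(|\lambda_1|\Lambda_s)^N$. Once this state has occurred, we repeat the construction at the next arrival. The bound is thus reached infinitely often.

For the upper bounds, let $r\eq0$ in the case of $\Delta_s^\circ$, and $r\eq N-1$ in the case of $\Delta_s$. We allow nonzero inputs only in the slots $\{t:\ t\bmod N<s\}$. Any $N$ consecutive instants contain $s$ slots. Put $w(-1)\eq x(0)$. At time $k$, the controller prepares a \emph{response} to $w(k-1)$ as follows. Let $k'$ be the first multiple of $N$ with $k'\geq k+r$. The response is the input, supported on the first $m$ slots from $k'$ on, which steers the contribution $\Pi w(k-1)$ to $\xi(k)$ to zero. Relative to $k$, these slots are
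\[
 \tau_l=k'-k+\lfloor(l-1)/s\rfloor N+\big((l-1)\bmod s\big),
\]
so that $G(\tau)\leq C|\lambda_1|^{N+r}\Lambda_s^N$. By \eqref{eq:schur}, regularity and Lemma~\ref{lem:cramer}, the response exists. For $k\geq1$ its values are at most $CN^\kappa|\lambda_1|^{N+r}\Lambda_s^N$ in modulus.

The packet $U(k)$ is the sum of the responses prepared up to time $k$, restricted to $[k,k+N-1]$. It is $s$-sparse. In both cases, a response prepared after an arrival instant $k_i$ starts no earlier than $k_i+N$. By induction on time, the applied input is therefore the sum of all responses. In particular it is known to the controller, which can thus recover each $w(k-1)$ from the states.

Each response is complete $O(N)$ steps after its disturbance, so $O(N)$ of them are in progress at any time. By \eqref{eq:deadbeat} and superposition, $u$ and $\xi$ are ultimately bounded by $CN^\kappa|\lambda_1|^{N+r}\Lambda_s^N$. The remaining modes are asymptotically stable and obey a bound of the same form.\hfs

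\section{Examples}
\label{sec:examples}
We first return to the fourth-order plant of \cite[Section 5]{NagQue11}. Its eigenvalues are approximately $1.33\pm0.83\,\mathrm i$, $-1.34$ and $-0.31$. Since $m=3$, Theorem~\ref{thm:main}(ii) applies, with
\[
 \Lambda_1\approx2.11,\quad\Lambda_2\approx1.34,\quad\Lambda_3=1.
\]
Four of the five $\ell^1/\ell^2$ packets listed in Table~1 of \cite{NagQue11} have exactly three nonzero entries. For this plant, three is the smallest limit on the number of nonzero entries which avoids a transient exponential in $N$. With one entry, the best transient grows even faster than the open-loop gain $|\lambda_1|^N\approx1.57^N$ over a burst.

\par Our second example shows that some plants must be excluded from Theorem~\ref{thm:main}(ii), and that the lower bound in (i) can be the true rate when $\underline\Lambda_s<\Lambda_s$. Let $s=1$ and
\[
 A=\begin{bmatrix}\alpha&0&0&0\\0&\beta&0&0\\0&0&\rho\cos\theta&-\rho\sin\theta\\0&0&\rho\sin\theta&\rho\cos\theta\end{bmatrix},\quad
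 \alpha>\beta>\rho>1,\quad\beta<\rho^2,
\]
where $\theta\in(0,\pi)$ is a rational multiple of $\pi$. Then $\underline\Lambda_1=\rho^3<\beta\rho^2=\Lambda_1$. For any $B$ with $(A,B)$ reachable, a change of coordinates commuting with $A$ gives $b=[1,1,1,0]^\top$, so that
\[
 F^tb=\big[\alpha^{-t},\ \beta^{-t},\ \rho^{-t}\cos t\theta,\ -\rho^{-t}\sin t\theta\big]^\top.
\]
Let $L=N+O(1)$ be the least integer $L\geq N$ for which $L\theta$ is a multiple of $2\pi$. We place the inputs at $0$, $L$, $2L$ and $3L+1$. Then $u\in\mathcal U$, and we solve $\sum_tu(t)F^tb=-x(0)$ for $\|x(0)\|_2=1$.

Only the last input enters the fourth equation, which gives $|u(3L+1)|\leq C\rho^{3L}$. Its contribution to the other three equations is $O(1)$. Those equations have the form treated in Lemma~\ref{lem:cramer}, for the positive eigenvalues $\alpha,\beta,\rho$ and $\tau=(0,L,2L)$. By Lemmas~\ref{lem:cramer} and~\ref{lem:regular}(a), the first three inputs are at most $CN^\kappa(\beta\rho)^L\leq CN^\kappa\rho^{3L}$ in modulus. Now \eqref{eq:deadbeat}, Lemma~\ref{lem:closed} and Theorem~\ref{thm:main}(i) give
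\[
 cN^{-\kappa}\rho^{3N}\leq\Gamma_1(N)\leq CN^\kappa\rho^{3N}.
\]
For instance, the integer matrix with $(\alpha,\beta,\rho,\theta)=(4,3,2,\pi/2)$ has growth rate $8$, whereas almost every nearby matrix has growth rate close to $12$. Since the rational multiples of $\pi$ are dense, exceptional plants are dense in a nonempty open set of matrices. Hence ``almost every'' cannot be replaced by ``on an open dense set''.

\section{Conclusion}
\label{sec:conclusion}
For almost every scalar-input plant, we have determined the tradeoff between packet sparsity and transient performance in PPC with bounded dropouts, up to a factor polynomial in the horizon. It is governed by the product of every $s$th unstable eigenvalue. For all reachable plants, an exponential loss is avoided exactly when packets may have one nonzero entry per unstable eigenvalue.

Two questions remain open. We do not have a formula for the rate of a general resonant plant. For disturbed plants with arbitrary bounded dropouts, our upper and lower bounds on the radius differ by a factor $|\lambda_1|^N$, apart from polynomial terms.

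\end{document}
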